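# A Short Proof That the Generalized Hopfield Network Has Asymptotic Memory Capacity 2(n − 1)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary, self-contained proof of the theorem stated by Wu, Ma and Cheng that a generalized Hopfield network of $n$ neurons has asymptotic memory capacity $2(n-1)$. Both halves of the theorem follow by induction from one recursion for the probability of linear separability. No general position argument and no estimate for singular random matrices is needed.

**Key words.** associative memory, Hopfield network, linear separability, memory capacity, perceptron

## 1. Introduction

A Hopfield network [1] memorizes bipolar patterns as stable states. With outer-product weights, $n$ neurons hold only on the order of $n/\log n$ random patterns [2]. The generalized Hopfield network (GHN) allows any weight matrix with zero diagonal [3], and Ma [4] obtained the lower bound $n-1$ for its capacity. The main theorem of Wu, Ma and Cheng [5] states that the capacity is $2(n-1)$.

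The factor 2 goes back to Wendel [6] and Cover [7], whose formula for a single neuron assumes that the inputs are in general position. Random vertices of the cube need not be, and this is the difficulty. Füredi [8] established the threshold for a single neuron on the cube using Komlós's work on singular random matrices (see [9]). The argument of [5] also proceeds through singular matrices. To treat all neurons by a union bound, one wants each to fail with probability $o(1/n)$. This is supplied by a theorem of Tikhomirov [10], which extends Wendel's formula to symmetric subgaussian entries with an exponentially small error. Its proof uses net arguments and Littlewood–Offord theory.

This paper avoids general position altogether. We run the classical recursion behind Wendel's formula on probabilities, with the weight vector restricted to an arbitrary subspace. A step of this recursion degenerates only when the new pattern is orthogonal to the *whole* subspace, and in dimension $k$ that has probability at most $2^{-k}$.

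The ingredients are old. Lemma 1 is the observation usually credited to Odlyzko [11]. Lemma 2 is an averaged form of Schläfli's region-splitting argument, used in [6, 7] and developed for arbitrary hyperplane arrangements by Winder [12] and Zaslavsky [13]. The comparison function in Lemma 3 is Chernoff's bound for a binomial tail. Region counts were also combined with results on spans of sign vectors by Zuev [14], in order to count threshold functions. Our contribution is the induction that joins these ingredients and makes singularity estimates unnecessary.

Section 2 states the theorem, Section 3 proves three lemmas, Section 4 deduces the theorem, and Section 5 concludes.

## 2. The Main Theorem

We use the model and definitions of [5]. A GHN of $n$ neurons has zero thresholds and a real $n\times n$ weight matrix $\mathbf W=(w_{ij})$ with $w_{ii}=0$. A pattern $X=(x_1,\dots,x_n)\in\{-1,1\}^n$ is a *stable state* if

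$$
x_i=\operatorname{Sgn}\Big(\sum_{j\ne i}w_{ij}x_j\Big)\qquad(i=1,\dots,n), \tag{1}
$$

where $\operatorname{Sgn}(h)=1$ for $h\ge0$ and $\operatorname{Sgn}(h)=-1$ for $h<0$.

**DEFINITION 1.** A set of patterns is *storable* if some GHN has all of them as stable states. We write $P(m,n)$ for the probability that a uniformly chosen $m$-element subset of $\{-1,1\}^n$ is storable.

As in [5], capacity under the perceptron learning scheme is defined through storability.

**DEFINITION 2.** An integer function $C(n)$ is the *asymptotic memory capacity* of the GHN if

1. $P((1+\varepsilon)C(n),n)\to0$ as $n\to\infty$ for every $\varepsilon>0$, and
2. $P((1-\varepsilon)C(n),n)\to1$ as $n\to\infty$ for every $0<\varepsilon<1$.

Non-integer sample sizes may be rounded either way.

**THEOREM 1.** *Let $m=m(n)$ be positive integers with $m/n\to\alpha<\infty$. Then $P(m,n)\to1$ if $\alpha<2$, and $P(m,n)\to0$ if $\alpha>2$, in both cases exponentially fast in $n$. In particular, the GHN has asymptotic memory capacity $2(n-1)$.*

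The proof below uses no outside result. It also repairs a gap in [5]. Lemmas 3 and 6 of that paper together assert that the probability that a random $n\times n$ zero-one matrix has distinct rows and is singular decays faster than every exponential. This cannot hold, since with probability $(1-o(1))2^{-n}$ the first row is zero and all rows are distinct.

## 3. Lemmas

Let $Y,Y^1,Y^2,\dots$ be independent and uniform on $\{-1,1\}^n$. For a linear subspace $V\subseteq\mathbb R^n$ and an integer $m\ge0$, put

$$
K_m(V)=\{w\in V:\ w\cdot Y^\mu>0\text{ for }\mu=1,\dots,m\},\qquad p_m(V)=\Pr\big(K_m(V)\ne\emptyset\big).
$$

Thus $K_0(V)=V$ and $p_0(V)=1$, even when $V=\{0\}$.

**LEMMA 1.** *If $\dim V=k$, then $\Pr(Y\in V^\perp)\le2^{-k}$.*

*Proof.* Since $V^\perp$ has dimension $n-k$, there are $n-k$ coordinates whose values determine a vector of $V^\perp$. Hence $V^\perp$ contains at most $2^{n-k}$ points of $\{-1,1\}^n$. □

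**LEMMA 2.** *For every subspace $V$ and every $m\ge0$,*

$$
p_{m+1}(V)=\mathbb E\left[\mathbf 1\{Y\notin V^\perp\}\,\frac{p_m(V)+p_m(V\cap Y^\perp)}2\right]. \tag{2}
$$

*Proof.* The set $K=K_m(V)$ is convex and open in $V$. For a fixed vector $y$, let $N(y)\in\{0,1,2\}$ count how many of the two half-spaces $\{w:w\cdot y>0\}$ and $\{w:w\cdot y<0\}$ meet $K$. As $Y$ is symmetric and independent of $K$, we have $\mathbb E N(Y)=2p_{m+1}(V)$.

If $y\in V^\perp$, then $N(y)=0$. If $y\notin V^\perp$, we claim that

$$
N(y)=\mathbf 1\{K\ne\emptyset\}+\mathbf 1\{K\cap y^\perp\ne\emptyset\}. \tag{3}
$$

When $K$ is empty, both sides are 0. When $K$ is nonempty and misses $y^\perp$, convexity keeps it on one side of $y^\perp$, so both sides are 1. When $K$ contains a point $w\in y^\perp$, take $v\in V$ with $v\cdot y>0$. For small $\eta>0$, both points $w\pm\eta v$ lie in $K$, so both sides are 2.

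Since $K\cap y^\perp=K_m(V\cap y^\perp)$, the expectation of (3) over $Y^1,\dots,Y^m$ is $p_m(V)+p_m(V\cap y^\perp)$. Averaging over $y$ gives (2). □

We compare $p_m(V)$ with the function

$$
F_t(m,k)=\Big(\frac{1+t}2\Big)^m t^{-k}\qquad(t>0),
$$

which satisfies the similar recursion

$$
F_t(m+1,k)=\frac{F_t(m,k)+F_t(m,k-1)}2. \tag{4}
$$

**LEMMA 3.** *If $\dim V=k$ and $m\ge0$, then*

$$
p_m(V)\le F_t(m,k)\qquad\text{for }0<t\le1, \tag{5}
$$

$$
1-p_m(V)\le m\,F_t(m,k)\qquad\text{for }1\le t\le2. \tag{6}
$$

*Proof.* We use induction on $m$, for all subspaces at once. Both bounds hold for $m=0$, because $p_0(V)=1$. Assume them for $m$, and note that $\dim(V\cap Y^\perp)=k-1$ whenever $Y\notin V^\perp$.

Bound (5) for $m+1$ is immediate from (2) and (4). For (6), write $q_m=1-p_m$ and subtract (2) from 1. By Lemma 1, the induction hypothesis and (4),

$$
\begin{aligned}
q_{m+1}(V)&=\Pr(Y\in V^\perp)+\mathbb E\left[\mathbf 1\{Y\notin V^\perp\}\,\frac{q_m(V)+q_m(V\cap Y^\perp)}2\right]\\
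&\le 2^{-k}+m\,F_t(m+1,k).
\end{aligned}
$$

For $1\le t\le2$ we have $2^{-k}\le t^{-k}\le F_t(m+1,k)$, which closes the induction. □

## 4. The Proof of the Main Theorem

*Proof of Theorem 1.* Draw $X^1,\dots,X^m$ independently and uniformly from $\{-1,1\}^n$, and let $Q$ be the probability that they form a storable set. A repetition has probability at most $m^22^{-n}$. Given that there is none, the patterns form a uniform $m$-element subset. Therefore

$$
|P(m,n)-Q|\le m^22^{-n}. \tag{7}
$$

Let $T_iX$ be the vector obtained from $X$ by multiplying every coordinate except the $i$th by $x_i$. The map $T_i$ is its own inverse on the cube. Hence, for each fixed $i$, the vectors $T_iX^1,\dots,T_iX^m$ are independent and uniform. Moreover,

$$
w\cdot T_iX=x_i\Big(w_i+\sum_{j\ne i}w_jx_j\Big)\qquad(w\in\mathbb R^n). \tag{8}
$$

*Lower bound on $Q$.* Let $V_i=\{w\in\mathbb R^n:w_i=0\}$. Suppose that for each $i$ some $w\in V_i$ satisfies $w\cdot T_iX^\mu>0$ for all $\mu$. The matrix with these vectors as rows has zero diagonal, and by (8) it makes every $X^\mu$ stable. The union bound and (6) give

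$$
1-Q\le\sum_{i=1}^n\big(1-p_m(V_i)\big)\le nm\,F_t(m,n-1)\qquad(1\le t\le2). \tag{9}
$$

*Upper bound on $Q$.* Suppose that $\mathbf W$ makes every $X^\mu$ stable, and put $h_\mu=\sum_{j\ne1}w_{1j}x_j^\mu$. By (1), $h_\mu\ge0$ when $x_1^\mu=1$, and $h_\mu<0$ when $x_1^\mu=-1$. For small enough $\delta>0$ we thus have $x_1^\mu(\delta+h_\mu)>0$ for all $\mu$. By (8), the vector $w=(\delta,w_{12},\dots,w_{1n})$ satisfies $w\cdot T_1X^\mu>0$ for all $\mu$. Hence (5) gives

$$
Q\le p_m(\mathbb R^n)\le F_t(m,n)\qquad(0<t\le1). \tag{10}
$$

*Choice of $t$.* For fixed $t$, and for $k=n-1$ or $k=n$,

$$
\frac1n\ln F_t(m,k)\longrightarrow g(t)=\alpha\ln\frac{1+t}2-\ln t .
$$

Here $g(1)=0$ and $g'(1)=\alpha/2-1$. If $\alpha<2$, then $g(t)<0$ for some $t\in(1,2)$, so $1-Q$ is exponentially small by (9). If $\alpha>2$, then $g(t)<0$ for some $t\in(0,1)$, so $Q$ is exponentially small by (10). By (7), the same conclusions hold for $P(m,n)$.

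Taking $\alpha=2(1\pm\varepsilon)$ verifies Definition 2 for $C(n)=2(n-1)$. □

## 5. Conclusion

The capacity $2(n-1)$ follows from the recursion (2) and a count of the cube vertices in a subspace. Below capacity, the rows we obtain satisfy strict inequalities, which is the hypothesis under which the perceptron algorithm terminates [15]. Above capacity, with high probability even the first neuron has no suitable weights, so no other learning scheme can do better.
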